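\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\begin{center}
{\bf Priors that improve prediction for every mean-mixture of normal distributions: an exact criterion}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
{\small
For mean mixtures of $d$-variate normal distributions with one perturbation direction and proportional covariance matrices, Bhagwat and Marchand found, for $d\ge4$, priors whose predictive densities dominate the minimum risk equivariant density under Kullback-Leibler loss, whatever the mixing distributions. We determine exactly when such a prior exists, for arbitrary covariance matrices and any number $r$ of directions. It exists if and only if the scaling exponent $\beta$ of an explicit Bellman operator is positive, and $2\beta$ is then the critical rate of decay for such priors. For $r=1$ the condition is $d\ge4$, for all covariance matrices, and we give priors in closed form. In general the condition always holds for $d\ge 2r+2$, never holds for $d\le r+2$, and depends on the covariance matrices in every intermediate dimension.}

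\section{Introduction}

A mean mixture of normal (MMN) distributions is obtained by adding to a normal vector a random multiple of a fixed vector $a$. The skew-normal distribution is the best known case. This paper concerns the estimation, under Kullback-Leibler loss, of the density of a future MMN vector $Y$ from an observed MMN vector $X$ with the same unknown location $\theta\in\R^d$. The benchmark is the minimum risk equivariant (MRE) density, which is Bayes for the uniform prior.

For normal models, the MRE density is dominated by Bayesian shrinkage densities when $d\ge3$ (\cite{komaki01,glx}; see \cite{bgx} for admissibility), and this extends to non-proportional covariance matrices \cite{gx,kk}. For non-normal models there are asymptotic results \cite{aslan,komaki15}. Recently, Li and Komaki \cite{lk} obtained finite-sample improvements for Gamma and shifted exponential models with $d\ge3$, and Takanashi and McAlinn \cite{tm} studied admissibility in infinitely divisible location models. These two papers treat one fully specified model at a time.

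The main theorem of Bhagwat and Marchand \cite[Section 4.2]{bm} has a different feature. If the normal components satisfy $\Sigma_Y=c\Sigma_X$ and $d\ge4$, it gives priors that improve on the MRE density for \emph{all} mixing distributions at once. We call such priors universal. They can be chosen before the mixing distributions are specified, and they require no tail assumption. The proof in \cite{bm} splits the problem into a univariate MMN problem and an independent normal problem. This splitting generally fails without proportionality. The component of $Y-X$ along $a$ then carries information on the noise in the other directions, and the amount of information depends on the mixing distributions.

We extend that theorem to arbitrary $\Sigma_X,\Sigma_Y$ and to any number $r$ of mixing directions, and we prove a converse among all prior measures. A non-uniform universal prior exists if and only if a number $\beta$, determined by the covariance matrices and the mixing directions, is positive. For $r=1$ this means exactly $d\ge4$. Thus proportionality can be dropped at no cost in dimension, and the dimension cannot be lowered. For $r\ge2$ the dimension alone no longer decides. In one example with $d=6$ and $r=3$, such a prior exists exactly when a correlation $\varrho$ satisfies $\varrho^2<1/2$. We also find how fast a universal prior can decay, and show that none is proper.

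Several ingredients come from earlier work. Proving dominance by a Taylor expansion for a very flat shrinkage rule goes back to Stein \cite{stein} and Brown \cite{brown66}. The leading term of our expansion is the analogue of the asymptotic one in \cite{komaki15}. Links between improvement and transience are due to Brown \cite{brown71} and Eaton \cite{eaton}, and Brown \cite{brown75} studied simultaneous improvement over a class of losses in point estimation. The exponent $\beta$ and its fundamental solution are those of Armstrong, Sirakov and Smart \cite{ass}. Our bounds on $\beta$ are related to the trace condition and the recurrent examples of Peres, Popov and Sousi \cite{pps} for controlled random walks. The main new steps are to identify the range of information that mixing can produce, and to derive an exact Bellman inequality from the risk comparison without any regularity assumption on the prior.

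Section 2 introduces the model, the prediction problem and the exponent $\beta$. Section 3.1 constructs the improvements (Theorem \ref{suff}), Section 3.2 proves the converse (Theorem \ref{nec}), and Section 3.3 states the resulting criterion. Section 4 contains illustrations. A Liouville-type lemma is proved in the Appendix.

\section{Preliminary results and definitions}

We write $\phi_d(\cdot;\Sigma)$ for the $N_d(0,\Sigma)$ density and $P_\Sigma\varphi(x)=\E\,\varphi(x+\xi)$ with $\xi\sim N(0,\Sigma)$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the usual order on symmetric matrices. Positive constants $c,C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

\subsection{The model}

Let $\V$ be a known subspace of $\R^d$ of dimension $r$, with $1\le r<d$, and put $k=d-r$. We consider
\begin{equation}\label{model}
X=\theta+V_1+G_1,\qquad Y=\theta+V_2+G_2 ,
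\end{equation}
where $V_1,V_2,G_1,G_2$ are independent. Here $G_1\sim N_d(0,\Sigma_X)$ and $G_2\sim N_d(0,\Sigma_Y)$ have known positive definite covariance matrices, and the mixing distributions $\mathcal L_1,\mathcal L_2$ of $V_1,V_2$ are arbitrary distributions on $\V$. The model of \cite{bm} is the case $\V=\R a$. Throughout,
\[
S=\Sigma_X+\Sigma_Y,\qquad D=Y-X,\qquad N=G_2-G_1 .
\]

\subsection{The prediction problem}

Let $p(x-\theta)$ and $q(y-\theta)$ be the densities of $X$ and $Y$. A predictive density $\hat q$ has risk
\[
R_{KL}(\theta,\hat q)=\E_\theta\log\frac{q(Y-\theta)}{\hat q(Y;X)}\in[0,\infty].
\]
The negative part of this logarithm is always integrable, so the logarithm is integrable whenever the risk is finite. A prior is a non-zero $\sigma$-finite Borel measure $\pi$ on $\R^d$. Its Bayes predictive density
\[
\hat q_\pi(y;x)=\frac{\int q(y-\theta)\,p(x-\theta)\,\pi(d\theta)}{\int p(x-\theta)\,\pi(d\theta)}
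\]
is defined when the denominator is finite almost everywhere. Lebesgue measure gives the MRE density $\hat q_U(y;x)$, which is the density of $D$ at $y-x$. Its risk is constant. If the mixing distributions have finite second moments, for instance, this risk is finite and $\hat q_U$ is minimax \cite{lb}. Put
\[
\Delta_\pi(\theta)=\E_\theta\log\frac{\hat q_\pi(Y;X)}{\hat q_U(Y;X)} .
\]
When this logarithm is integrable, $R_{KL}(\theta,\hat q_U)=R_{KL}(\theta,\hat q_\pi)+\Delta_\pi(\theta)$.

\begin{definition}
Given $\V,\Sigma_X,\Sigma_Y$, a prior $\pi$ is \emph{universal} if, for every pair $(\mathcal L_1,\mathcal L_2)$, the density $\hat q_\pi$ is defined and $R_{KL}(\theta,\hat q_\pi)\le R_{KL}(\theta,\hat q_U)$ for all $\theta$. A prior is \emph{uniform} if it is a multiple of Lebesgue measure.
\end{definition}

As in \cite{bm}, both predictive densities are computed under the pair $(\mathcal L_1,\mathcal L_2)$ at hand. It is the prior that stays fixed.

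\subsection{An interval of matrices and its exponent}

Fix a $k\times d$ matrix $H$ with kernel $\V$, and let $\eps=H(X-\theta)=HG_1$. Define
\begin{gather*}
B_0=H\Sigma_XH^\top(HSH^\top)^{-1}H\Sigma_XH^\top,\qquad B_1=H\Sigma_XS^{-1}\Sigma_XH^\top,\\
\K=\{B: B_0\preceq B\preceq B_1\}.
\end{gather*}
Both $B_0$ and $B_1$ are positive definite. The letter $\Gamma$ always denotes a positive semidefinite $d\times d$ matrix with range in $\V$, and
\[
A_\Gamma=\Sigma_X(S+\Gamma)^{-1}\Sigma_X .
\]
The set $\K$ describes what $D$ can reveal about $\eps$.

\begin{lemma}\label{interval}
\begin{enumerate}
\item[{\bf (a)}] For all mixing distributions, $\Cov\{\E(\eps\,|\,D)\}\in\K$.
\item[{\bf (b)}] The rank of $B_1-B_0$ is at most $r$, and the matrices $HA_\Gamma H^\top$ form a dense subset of $\K$.
\end{enumerate}
\end{lemma}

\pf {\bf (a)} Since $HD=HN$, we have $\sigma(HN)\subset\sigma(D)\subset\sigma(N,V_1,V_2)$. The covariance of a conditional expectation increases with the $\sigma$-field. By normal regression, it equals $B_0$ for the first $\sigma$-field and $B_1$ for the last.

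{\bf (b)} Let $\Pi$ be the orthogonal projection onto $S^{-1/2}\V=\ker(HS^{1/2})$, so that $I-\Pi=S^{1/2}H^\top(HSH^\top)^{-1}HS^{1/2}$. With $M=H\Sigma_XS^{-1/2}$,
\begin{equation}\label{proj}
B_0=M(I-\Pi)M^\top,\quad B_1=MM^\top,\quad HA_\Gamma H^\top=M(I+S^{-1/2}\Gamma S^{-1/2})^{-1}M^\top .
\end{equation}
Thus $B_1-B_0=JJ^\top$, where $J=M\Pi$ has rank at most $r$. The closure of the set of matrices $(I+S^{-1/2}\Gamma S^{-1/2})^{-1}$ is $\{I-\Pi+T:0\preceq T\preceq\Pi\}$, and each such $T$ gives $B_0+MTM^\top\in\K$. Conversely, for $B\in\K$ take $T=J^+(B-B_0)(J^+)^\top$, with $J^+$ the Moore-Penrose inverse. Then $0\preceq T\preceq J^+J\preceq\Pi$. Also $MTM^\top=JTJ^\top=B-B_0$, because the range of $B-B_0$ lies in that of $J$. \qed

\medskip
Let $\mathcal G$ be the set of $\ell\in C^2(\R^k\setminus\{0\})$ such that $\ell(tz)=\ell(z)+\log t$ for $t>0$. Such functions satisfy $z^\top\nabla\ell(z)=1$, so their gradient never vanishes.

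\begin{definition}
For $\ell\in\mathcal G$ and $z\ne0$, let
\[
\kappa_\ell(z)=\min_{B\in\K}\frac{\tr\{B\nabla^2\ell(z)\}}{\nabla\ell(z)^\top B\,\nabla\ell(z)} .
\]
The \emph{exponent} of the problem is $\beta=\sup_{\ell\in\mathcal G}\min_{|z|=1}\kappa_\ell(z)$.
\end{definition}

Let $0<\omega_1\le\dots\le\omega_k\le1$ be the eigenvalues of $B_1^{-1}B_0$. By Lemma \ref{interval}, at most $r$ of them differ from $1$. Put
\[
\beta_0=\omega_1+\dots+\omega_{k-1}-1 .
\]
A different choice of $H$ amounts to a linear change of the variable $z$, which affects neither $\beta$ nor the $\omega_i$. Unless stated otherwise, we choose $H$ so that $B_1=I_k$. Then, for $B\in\K$ and any unit vector $e$,
\begin{equation}\label{trace}
e^\top Be\le1,\qquad \tr B-e^\top Be\ \ge\ \tr\{B_0(I-ee^\top)\}\ \ge\ \beta_0+1\ \ge\ 0 .
\end{equation}

\begin{lemma}\label{exponent}
\begin{enumerate}
\item[{\bf (a)}] There are $\delta\in(0,1)$ and $\ell_*\in\mathcal G\cap C^{2,\delta}_{\rm loc}(\R^k\setminus\{0\})$ with $\kappa_{\ell_*}\equiv\beta$. Every $\ell\in\mathcal G$ satisfies $\min\kappa_\ell\le\beta\le\max\kappa_\ell$.
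\item[{\bf (b)}] We have $\beta_0\le\beta\le k-2$, and $\beta=\beta_0$ if all the $\omega_i$ are equal.
\end{enumerate}
\end{lemma}

\pf {\bf (a)} For $k\ge2$ we use two published results. By \cite[Theorem 3]{ass}, if $\mathcal M$ is a uniformly elliptic operator that is positively homogeneous of degree one, then $\mathcal M(\nabla^2\Phi)=0$ has a viscosity solution on $\R^k\setminus\{0\}$ of one of two kinds:
\begin{itemize}
\item $\Phi(tz)=t^{-\alpha}\Phi(z)$ and $\alpha\Phi>0$, for some $\alpha\neq0$;
\item $\Phi(tz)=\Phi(z)-\log t$, in which case we set $\alpha=0$.
\end{itemize}
By the Evans-Krylov theorem \cite[Theorem 6.6]{cc}, viscosity solutions are locally $C^{2,\delta}$, for some $\delta\in(0,1)$, when $\mathcal M$ is also convex or concave.

Apply this to $\mathcal M(\cdot)=\max_{B\in\K}\tr(B\,\cdot)$. Take $\ell_*=-\alpha^{-1}\log(\alpha\Phi)$ in the first case and $\ell_*=-\Phi$ in the second. In both cases
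$\nabla^2\Phi=e^{-\alpha\ell_*}(\alpha\nabla\ell_*\nabla\ell_*^\top-\nabla^2\ell_*)$, so the equation says $\kappa_{\ell_*}\equiv\alpha$. For $k=1$ this identity holds with $\ell_*=\log|z|$ and $\alpha=-1$.

For $\ell\in\mathcal G$, the function $\ell-\ell_*$ is homogeneous of degree $0$ and so attains its maximum. At that point $\nabla\ell=\nabla\ell_*$ and $\nabla^2\ell\preceq\nabla^2\ell_*$, whence $\kappa_\ell\le\alpha$. Likewise $\kappa_\ell\ge\alpha$ at a minimum point. This gives $\beta=\alpha$ and both inequalities.

{\bf (b)} For $\ell=\log|z|$ and $|e|=1$, we have $\kappa_\ell(e)=\min_{B\in\K}(\tr B-e^\top Be)/(e^\top Be)-1$. This is at least $\beta_0$ by (\ref{trace}), and at most $k-2$ by the choice $B=I$. If $B_0=\omega I$, the choice $B=\omega I+(1-\omega)ee^\top$ gives $\beta_0$. Now use (a). \qed

\section{Dominance results}

\subsection{Bayesian improvements}

Consider a prior density $\pi_0(H\theta)$. The substitution $\theta=x-t$ in both integrals defining $\hat q_\pi$ gives
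\begin{equation}\label{ratio}
\frac{\hat q_\pi(y;x)}{\hat q_U(y;x)}=\frac{\E\{\pi_0(Hx-\eps)\,|\,D=y-x\}}{\E\,\pi_0(Hx-\eps)} .
\end{equation}
The conditional law of $\eps$ can be far from normal, but its unconditional law is free of the mixing distributions. This yields an expansion whose error bound is also free of them. Put
\[
\mu=\E\big(|\eps|^3e^{|\eps|}\big),\qquad \Q u=\nabla^2u+\tfrac12\nabla u\,\nabla u^\top .
\]

\begin{lemma}\label{expansion}
Let $L>0$, $\tau\ge4L+6$ and $s(z)=(\tau^2+|z|^2)^{1/2}$. Suppose that the directional derivatives of $u\in C^3(\R^k)$ satisfy $|\partial_e^ju(z)|\le L\,s(z)^{-j}$ for $j=1,2,3$ and all unit vectors $e$. Let $\pi$ have density $e^{u(H\theta)}$. Then, for all mixing distributions, $\log(\hat q_\pi/\hat q_U)(Y;X)$ is integrable and
\[
\big|\Delta_\pi(\theta)+\tr\{B\,\Q u(z)\}\big|\le\frac{16L(1+L)^2\mu}{s(z)^3},
\]
where $z=H\theta$ and $B=\Cov\{\E(\eps|D)\}$.
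\end{lemma}

\pf Let $\mathcal F$ be either $\sigma(D)$ or the trivial $\sigma$-field. Let $\eps'$ be a conditionally independent copy of $\eps$ given $\mathcal F$, put $Z=\eps-\eps'$, and write $\E'$ for expectation given $(\mathcal F,\eps)$. Define
\[
\varphi(t)=\log\E'e^{u(z+tZ)},\qquad 0\le t\le1 .
\]
By (\ref{ratio}), $\Delta_\pi(\theta)$ is the value of $\E\varphi(1)$ for $\sigma(D)$ minus its value for the trivial $\sigma$-field. Convexity of $t\mapsto t^3e^{t/2}$ on $[0,\infty)$ gives $\E(|Z|^3e^{|Z|/2})\le8\mu$. With the bounds below, this justifies differentiation under $\E'$.

Let $\Lambda=\E\Cov(\eps|\mathcal F)$. Since $\E Z=0$, $\E ZZ^\top=2\Lambda$ and $\E\Cov(Z|\mathcal F,\eps)=\Lambda$, we have
\[
\varphi(0)=u(z),\qquad \E\varphi'(0)=0,\qquad \tfrac12\E\varphi''(0)=\tr\{\Lambda\,\Q u(z)\}.
\]
Let $u_j$ be the $j$th derivative of $t\mapsto u(z+tZ)$, and let $\E_t$ be $\E'$ tilted by $e^{u(z+tZ)}$. Then
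\[
\varphi'''=\E_tu_3+3(\E_tu_1u_2-\E_tu_1\,\E_tu_2)+\E_tu_1^3-3\E_tu_1^2\,\E_tu_1+2(\E_tu_1)^3 .
\]
The function $s$ is $1$-Lipschitz and at least $\tau$, so $s(z)\le s(z+tZ)e^{|Z|/\tau}$. Hence $|u_j|\le LU^j$ with $U=|Z|e^{|Z|/\tau}/s(z)$. H\"older's inequality gives
\[
|\varphi'''|\le(L+6L^2+6L^3)\,\E_tU^3\le6L(1+L)^2\,\E_tU^3 .
\]
Next, $|u(z+tZ)-u(z)|\le L|Z|/\tau$. Jensen's inequality and the positive correlation of increasing functions of $|Z|$ therefore give
\[
\E_tU^3\le\E'\big(U^3e^{L|Z|/\tau}\big)\,\E'e^{L|Z|/\tau}\le\E'\big(U^3e^{2L|Z|/\tau}\big)\le s(z)^{-3}\,\E'\big(|Z|^3e^{|Z|/2}\big).
\]
By Taylor's formula, $\varphi(1)$ is integrable and
\[
\big|\E\varphi(1)-u(z)-\tr\{\Lambda\,\Q u(z)\}\big|\le8L(1+L)^2\mu\,s(z)^{-3}.
\]
The two values of $\Lambda$ are $\Cov(\eps)-B$ and $\Cov(\eps)$. Subtracting completes the proof. \qed

\begin{theorem}\label{suff}
Consider model (\ref{model}) with arbitrary $\V$, $\Sigma_X$ and $\Sigma_Y$.
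\begin{enumerate}
\item[{\bf (a)}] If $0<b<\beta$, there are a smooth function $\pi_0(z)\asymp(1+|z|)^{-2b}$ and a constant $c>0$ such that the prior density $\pi_0(H\theta)$ satisfies
\[
\Delta_\pi(\theta)\ge\frac{c}{1+|H\theta|^2}\qquad\text{for all }\theta,\ \mathcal L_1,\ \mathcal L_2 .
\]
\item[{\bf (b)}] If $0<b<\beta_0$ and $\tau\ge64(1+4b)^2\mu/(\beta_0-b)$, the prior density $(\tau^2+|H\theta|^2)^{-b}$ satisfies
\[
\Delta_\pi(\theta)\ge\frac{b(\beta_0-b)}{\tau^2+|H\theta|^2}\qquad\text{for all }\theta,\ \mathcal L_1,\ \mathcal L_2 .
\]
\end{enumerate}
These priors are universal. Whenever $\hat q_U$ has finite risk, $\hat q_\pi$ has strictly smaller risk at every $\theta$, and $\hat q_\pi$ is minimax whenever $\hat q_U$ is.
\end{theorem}

\pf {\bf (a)} Approximating $\ell_*$ in $C^2$ on the unit sphere, we find an infinitely differentiable $\ell\in\mathcal G$ with $\min\kappa_\ell>b$. The function $w_0=e^{-b\ell}$ is homogeneous of degree $-b$. Uniformly in $B\in\K$,
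\[
\tr(B\nabla^2w_0)=b\,w_0\{b\,\nabla\ell^\top B\nabla\ell-\tr(B\nabla^2\ell)\}\le-c|z|^{-b-2}.
\]
Take a smooth, concave, nondecreasing $\chi$ with $\chi(t)=t$ for $t\le1$ and $\chi$ constant on $[2,\infty)$. Then $w=\chi(w_0)$ extends to a smooth positive function on $\R^k$. It equals $w_0$ outside a compact set, and $\tr(B\nabla^2w)\le0$ everywhere.

Let $\psi=P_Iw$. Convolving $(1+|z|)^{-n}$, $n>0$, with a normal density gives a function of the same order, even if $(1+|z|)^{-n}$ is first replaced by zero on a compact set. Hence, for $j\le3$ and uniformly in $B\in\K$,
\[
\psi\asymp(1+|z|)^{-b},\qquad|\nabla^j\psi|\le C(1+|z|)^{-b-j},\qquad\tr(B\nabla^2\psi)\le-c(1+|z|)^{-b-2}.
\]
Set $u(z)=2\log\psi(z/\tau)$ and $\pi_0=e^u$. The derivative bounds of Lemma \ref{expansion} hold with $L$ independent of $\tau$. Moreover $\Q u(z)=2\tau^{-2}(\nabla^2\psi/\psi)(z/\tau)$, so $-\tr(B\,\Q u)\ge c\,s^{-2}$ with $c$ independent of $\tau$. For $\tau\ge4L+6$, Lemmas \ref{interval} and \ref{expansion} give $\Delta_\pi\ge(c-C/\tau)s^{-2}$. It remains to take $\tau$ large.

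{\bf (b)} Let $u=-b\log(\tau^2+|z|^2)$. Along a line, $u(z+te)=-2b\,{\rm Re}\log(t+\zeta)$ for a non-real complex number $\zeta$ of modulus $s(z)$. Thus $|\partial_e^ju|\le2b\,(j-1)!\,s^{-j}$, and we may take $L=4b$. Since $\Cov(\eps)\succeq B_1=I$, we have $\mu\ge k^{3/2}>\beta_0$, so $\tau\ge4L+6$. By (\ref{trace}),
\[
-\tr(B\,\Q u)=\frac{2b}{s^2}\Big\{\tr B-(b+2)\frac{z^\top Bz}{s^2}\Big\}\ge\frac{2b(\beta_0-b)}{s^2}.
\]
The error in Lemma \ref{expansion} is at most $64b(1+4b)^2\mu/(\tau s^2)\le b(\beta_0-b)/s^2$. \qed

\begin{remark}
The argument of \cite{bm} corresponds to the case where (\ref{ratio}) is exactly free of the mixing. Suppose that the prior density depends only on $H_0\theta$, where $H_0$ annihilates both $\V$ and $\Sigma_XS^{-1}\V$. Write $G_1=G_0-\Sigma_XS^{-1}N$, with $G_0$ independent of $(N,V_1,V_2)$. Since $H_0\Sigma_XS^{-1}N=H_0\Sigma_XS^{-1}D$, the ratio $(\hat q_\pi/\hat q_U)(Y;X)$ is the same random variable as in the model without mixing. For proportional covariance matrices one can take $H_0=H$, which recovers the theorem of \cite{bm}. In general this device may leave only $d-2r$ coordinates to shrink, and so it misses the case $r=1$, $d=4$.
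\end{remark}

\begin{remark}
Theorem \ref{suff} also holds for predicting $Y_1,\dots,Y_{n'}$ from a full sample $X_1,\dots,X_n$, with $\Sigma_X/n$ and $\Sigma_Y/n'$ in place of $\Sigma_X$ and $\Sigma_Y$. The $n+n'$ mixing vectors may have any joint law independent of the normal terms, and $\bar X$ need not be sufficient. To see this, take $\eps=H(\bar X-\theta)$ in the proof of Lemma \ref{expansion}. The trivial $\sigma$-field is replaced by the one generated by the $X_i-\bar X$, which is independent of $\eps$. The field $\sigma(D)$ is replaced by the one generated by all differences. The proof of Lemma \ref{interval}(a) still applies, because the normal residuals are independent of the normal sample means.
\end{remark}

\subsection{Necessary conditions}

In this subsection $\pi$ is any universal prior. It need not have a density or be invariant along $\V$. We use only normal (possibly degenerate) and two-point mixing distributions, for which $\hat q_U$ has finite risk. The matrix $\Omega_\Gamma=\Sigma_X-A_\Gamma$ is positive definite, and we define
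\begin{gather*}
m_\Sigma(x)=\int\phi_d(x-\theta;\Sigma)\,\pi(d\theta),\qquad m=m_{\Sigma_X},\\
f=P_{\Sigma_X}\log m,\qquad g_\Gamma=P_{\Omega_\Gamma}\log m_{\Omega_\Gamma}.
\end{gather*}
For $\Gamma=0$ we write $A$, $\Omega$ and $g$. Normal mixing gives a family of inequalities for the single function $f$.

\begin{lemma}\label{bellman}
The functions $f$ and $g_\Gamma$ are $O(1+|x|^2)$, and $g_\Gamma\ge f$. For all $x,v\in\R^d$,
\begin{equation}\label{bell}
f(x)+\tfrac12v^\top A_\Gamma v\ \ge\ P_{2A_\Gamma}g_\Gamma(x+A_\Gamma v)\ \ge\ P_{2A_\Gamma}f(x+A_\Gamma v).
\end{equation}
\end{lemma}

\pf Take $V_1=0$ and $V_2\sim N(0,\Gamma)$. The function $\log m(x)+\frac12x^\top\Sigma_X^{-1}x$ is the logarithm of a Laplace transform, hence convex. It is finite almost everywhere, and therefore everywhere. Since some ball has positive prior mass, $\log m_\Sigma\ge-C(1+|x|^2)$ for each positive definite $\Sigma$. Since $\Sigma_X-\Omega_\Gamma$ is positive definite, $\phi_d(x-\theta;\Omega_\Gamma)\le Ce^{C|x|^2}\phi_d(\theta;\Sigma_X)$. Thus $\log m_{\Omega_\Gamma}$ and $g_\Gamma$ are $O(1+|x|^2)$.

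In this normal model,
\[
\frac{\hat q_\pi}{\hat q_U}(Y;X)=\frac{m_{\Omega_\Gamma}(W)}{m(X)},\qquad W=X+\Sigma_X(S+\Gamma)^{-1}D\sim N_d(\theta,\Omega_\Gamma).
\]
Both risks are finite, so the logarithm of this ratio is integrable. Hence $\log m(X)$ is integrable and $g_\Gamma-f=\Delta_\pi\ge0$. Together with the lower bound on $\log m$, this shows that $f=O(1+|x|^2)$.

Finally, $m=P_{A_\Gamma}m_{\Omega_\Gamma}$. With $\xi\sim N(0,A_\Gamma)$, a shift of the mean gives
\[
m(x)=\E\Big\{m_{\Omega_\Gamma}(x+A_\Gamma v+\xi)\,e^{-v^\top\xi-v^\top A_\Gamma v/2}\Big\}.
\]
By Jensen's inequality, $\log m(x)+\frac12v^\top A_\Gamma v\ge(P_{A_\Gamma}\log m_{\Omega_\Gamma})(x+A_\Gamma v)$. Applying $P_{\Sigma_X}=P_{A_\Gamma}P_{\Omega_\Gamma}$ proves the first inequality in (\ref{bell}). The second follows from $g_\Gamma\ge f$. \qed

\medskip
These inequalities force the prior to be regular at large scales.

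\begin{lemma}\label{regular}
\begin{enumerate}
\item[{\bf (a)}] For all $x,y$, we have $|f(x)-f(y)|\le C\log(2+|x-y|)$.
\item[{\bf (b)}] There is $\rho>0$ such that $\pi\{\theta:|\theta-y|\le\rho\}\ge c\,e^{f(y)}$ for all $y$. For each positive definite $\Sigma$, the function $\log m_\Sigma-f$ is bounded.
\item[{\bf (c)}] The functions $f$ and $g$ are Lipschitz, and $g-f$ is bounded.
\end{enumerate}
\end{lemma}

\pf {\bf (a)} Put $\|x\|^2=x^\top A^{-1}x$. The function $f(x)+\frac12x^\top\Sigma_X^{-1}x$ is convex, because the same is true with $\log m$ in place of $f$. Hence $P_{2A}f\ge f-\tr(A\Sigma_X^{-1})\ge f-d$. We claim that, for all $x,y$ and $n\ge1$,
\[
f(x)\ge f(y)-c_n-\frac{\|x-y\|^2}{2n},\qquad\text{where } c_1=d,\quad c_{n+1}=c_n+\frac dn .
\]
For $n=1$, use (\ref{bell}) with $Av=y-x$. If the claim holds for $n$, then (\ref{bell}) with $Av=(y-x)/(n+1)$ gives
\[
f(x)\ge f(y)-c_n-\frac1{2n}\Big\{\frac{n^2\|x-y\|^2}{(n+1)^2}+2d\Big\}-\frac{\|x-y\|^2}{2(n+1)^2},
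\]
which is the claim for $n+1$. Now take $n=1+\lfloor\|x-y\|^2\rfloor$, use $c_n\le d(2+\log n)$, and exchange $x$ and $y$.

{\bf (b)} The same convexity gives $\log m\le f+d/2$. By (a),
\[
\pi\{\theta:|\theta-x|\le1\}\le Cm(x)\le Ce^{f(y)}(2+|x-y|)^C .
\]
Cover $\R^d$ by unit balls centred on a lattice and sum. This gives $m_\Sigma(y)\le C_\Sigma e^{f(y)}$. It also gives a radius $\rho$, independent of $y$, such that $\{|\theta-y|>\rho\}$ contributes at most $e^{f(y)}/2$ to $m_{2\Sigma_X}(y)$. But $m_{2\Sigma_X}=P_{\Sigma_X}m\ge e^f$ by Jensen's inequality. So the ball of radius $\rho$ about $y$ has mass at least $ce^{f(y)}$, which in turn gives $m_\Sigma(y)\ge c_\Sigma e^{f(y)}$.

{\bf (c)} By (a) and (b), $|\log m_\Sigma(x+\xi)-f(x)|\le C_\Sigma\log(2+|\xi|)$. Take $\xi\sim N(0,\Sigma)$. Then $P_\Sigma\log m_\Sigma-f$ is bounded, and so is
\[
\nabla P_\Sigma\log m_\Sigma(x)=\E\big[\Sigma^{-1}\xi\,\{\log m_\Sigma(x+\xi)-f(x)\}\big].
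\]
Apply this with $\Sigma=\Sigma_X$ and $\Sigma=\Omega$. \qed

\medskip
Two-point mixing controls $f$ in the directions of $\V$.

\begin{lemma}\label{twopoint}
There is a bounded function $\eta$ on $\V$, tending to $0$ at infinity, such that for all $\theta\in\R^d$ and $h\in\V$,
\begin{equation}\label{jump}
\tfrac12f(\theta)+\tfrac14f(\theta-h)+\tfrac14f(\theta+h)\le g(\theta)+\eta(h).
\end{equation}
Moreover, $|f(\theta+h)-f(\theta)|\le C$ for all such $\theta$ and $h$.
\end{lemma}

\pf Let $V_1$ be uniform on $\{0,h\}$ and $V_2=0$. Then $(\hat q_\pi/\hat q_U)(Y;X)=M_1/M_0$, where
\[
M_0=\frac{m(X)+m(X-h)}2,\qquad M_1=\sum_{v\in\{0,h\}}\lambda_v\,m_\Omega\big(X-v+\Sigma_XS^{-1}(D+v)\big).
\]
The weights $\lambda_v$ sum to one and are proportional to $\phi_d(D+v;S)$. For $v=V_1$, the argument of $m_\Omega$ is $W=\theta+G_1+\Sigma_XS^{-1}N\sim N_d(\theta,\Omega)$. For the other value of $v$, the argument is within $C|h|$ of $W$. By Lemma \ref{regular}, $m_\Omega$ is there at most $C(2+|h|)^Cm_\Omega(W)$. The weight of this other value is at most $\{\phi_d(N\pm h;S)/\phi_d(N;S)\}^{1/2}$, with a sign determined by $V_1$. The expectation of this bound is $e^{-h^\top S^{-1}h/8}$. Using $\log(1+t)\le t$, we get
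\[
\E\log M_1\le g(\theta)+\eta(h),\qquad\eta(h)=C(2+|h|)^Ce^{-h^\top S^{-1}h/8}.
\]
Universality gives $\E\log M_0\le\E\log M_1$. With $U=\theta+G_1$,
\[
\E\log M_0=\tfrac12\E\log\frac{m(U)+m(U-h)}2+\tfrac12\E\log\frac{m(U+h)+m(U)}2 .
\]
Concavity of the logarithm now gives (\ref{jump}). Dropping the first term of each numerator gives instead $\E\log M_0\ge\frac12f(\theta-h)+\frac12f(\theta)-\log2$. Therefore
\[
f(\theta-h)-f(\theta)\le2\{g(\theta)-f(\theta)+\eta(h)+\log2\}\le C
\]
for all $\theta$ and all $h\in\V$, which proves the last assertion. \qed

\begin{theorem}\label{nec}
Let $\pi$ be a universal prior for model (\ref{model}).
\begin{enumerate}
\item[{\bf (a)}] If $\beta\le0$, then $\pi$ is uniform.
\item[{\bf (b)}] If $\beta>0$, there are $c,\rho>0$ such that
\[
\pi\{\theta:|\theta-x|\le\rho\}\ge c\,(1+|Hx|)^{-2\beta}\qquad\text{for all }x\in\R^d .
\]
\end{enumerate}
In particular $\pi$ is improper, and the conclusion of Theorem \ref{suff}(a) fails for every $b>\max(\beta,0)$.
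\end{theorem}

\pf Let $F(z)=\inf\{f(\theta):H\theta=z\}$ for $z\in\R^k$. It is finite by Lemma \ref{twopoint}. By Lemma \ref{regular}, it is Lipschitz and $|F(z)|\le C\log(2+|z|)$. In (\ref{bell}), take $v=H^\top w$, use $f\ge F\circ H$ on the right, and take the infimum over $Hx=z$ on the left. This gives
\begin{equation}\label{bellF}
F(z)+\tfrac12w^\top Bw\ \ge\ P_{2B}F(z+Bw),\qquad z,w\in\R^k,
\end{equation}
for $B=HA_\Gamma H^\top$. By Lemma \ref{interval}(b) and continuity, (\ref{bellF}) holds for all $B\in\K$. Lemma \ref{liouville} in the Appendix therefore applies to $F$.

{\bf (a)} By that lemma, $F$ is constant. After multiplying $\pi$ by a constant, $F\equiv0$, so that $g\ge f\ge0$. We show that $f\equiv0$. Fix $\theta_0$ and choose $\theta_n=\theta_0+h_n$, $h_n\in\V$, with $f(\theta_n)\to0$.

If $(\theta_n)$ has a limit point $\theta_*$, then $0=f(\theta_*)\ge P_{2A}f(\theta_*)$, and so $f\equiv0$. Otherwise $|h_n|\to\infty$. By (\ref{bell}), $P_{2A}g(\theta_n)\le f(\theta_n)\to0$. Since $g$ is nonnegative and Lipschitz, $g(\theta_n)\to0$. Then (\ref{jump}) at $(\theta_n,h_n)$ gives $\frac14f(\theta_0)\le g(\theta_n)+\eta(h_n)\to0$. In both cases $f(\theta_0)=0$.

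Thus $f\equiv0$, and $P_{2A}g\equiv0$ by (\ref{bell}). Consequently
\[
P_{\Sigma_X}\big(\log P_Am_\Omega-P_A\log m_\Omega\big)=f-P_{2A}\,g=0 .
\]
By strict concavity of the logarithm, the function in parentheses is positive everywhere unless the continuous function $m_\Omega$ is constant. So $m_\Omega$ is constant, and uniqueness of Laplace transforms shows that $\pi$ is uniform.

{\bf (b)} Lemma \ref{liouville} gives $f(x)\ge F(Hx)\ge-2\beta\log(1+|Hx|)-C$. The stated bound follows from Lemma \ref{regular}(b). Applying it to infinitely many disjoint balls centred in $\V$ shows that $\pi$ is improper. Letting $|Hx|\to\infty$ excludes densities of order $(1+|H\theta|)^{-2b}$ with $b>\beta$. \qed

\subsection{The criterion}

\begin{corollary}\label{criterion}
In model (\ref{model}), a non-uniform universal prior exists if and only if $\beta>0$. It can then be chosen to improve strictly at every $\theta$, by an amount bounded below independently of the mixing distributions. In particular:
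\begin{enumerate}
\item[{\bf (i)}] if $d\ge2r+2$, such a prior exists for all $\Sigma_X,\Sigma_Y$, and it can be taken as in Theorem \ref{suff}(b);
\item[{\bf (ii)}] if $d\le r+2$, it exists for no $\Sigma_X,\Sigma_Y$;
\item[{\bf (iii)}] if $r+3\le d\le2r+1$, it exists for some pairs $(\Sigma_X,\Sigma_Y)$ and not for others.
\end{enumerate}
For $r=1$, it exists if and only if $d\ge4$, whatever $\Sigma_X$ and $\Sigma_Y$.
\end{corollary}

\pf The first two assertions are Theorems \ref{suff} and \ref{nec}. In case (i), $k\ge r+2\ge3$. At most $r$ of the $\omega_i$ differ from $1$, so $\omega_{k-1}=1$ and $\beta\ge\beta_0\ge\omega_1>0$. In case (ii), $\beta\le k-2\le0$. In case (iii), proportional covariance matrices give $B_0=B_1$ and $\beta=k-2>0$, while Example \ref{several} below gives matrices with $\beta<0$. \qed

\section{Illustrations}

\begin{example}[One direction, arbitrary covariance matrices]
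Let $\V=\R a$ and $d\ge4$. This covers the skew-normal, Gamma and all other mixtures considered in \cite{bm}. We have $A^{-1}=\Sigma_X^{-1}S\,\Sigma_X^{-1}$, and the normalization $HAH^\top=I$ gives
\[
|H\theta|^2=\theta^\top A^{-1}\theta-\frac{(a^\top A^{-1}\theta)^2}{a^\top A^{-1}a}.
\]
In (\ref{proj}), the matrix $M$ has orthonormal rows and kernel spanned by $S^{1/2}\Sigma_X^{-1}a$, while $\Pi$ projects onto the span of $S^{-1/2}a$. Hence $\omega_2=\dots=\omega_k=1$, and $\omega_1$ is the squared cosine of the angle between these two vectors:
\[
\omega_1=\frac{(a^\top\Sigma_X^{-1}a)^2}{(a^\top S^{-1}a)(a^\top A^{-1}a)},\qquad\beta_0=d-4+\omega_1 .
\]
So, for $0<b<d-4+\omega_1$ and $\tau$ as in Theorem \ref{suff}(b), the prior density
\[
\Big\{\tau^2+\theta^\top A^{-1}\theta-\frac{(a^\top A^{-1}\theta)^2}{a^\top A^{-1}a}\Big\}^{-b}
\]
has $\Delta_\pi>0$ for all mixing distributions. For proportional covariance matrices, $\omega_1=1$ and $\beta=d-3$. This is the exponent of the harmonic prior $|H\theta|^{-(d-3)}$ used in \cite{bm}. Theorem \ref{nec} shows that a universal prior cannot then decay at a faster polynomial rate than the square of that prior.
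\end{example}

\begin{example}[Several directions]\label{several}
Let $3\le k\le r+1$, and choose coordinates in which $\V$ is spanned by the first $r$ basis vectors. Take $\Sigma_X=I_d$. Let $S$ be $\sigma$ times the correlation matrix in which coordinates $i$ and $r+i$ have correlation $\varrho$, for $i\le\min(r,k)$, and all other correlations vanish. We require $\sigma(1-|\varrho|)>1$ with $|\varrho|<1$, so that $\Sigma_Y=S-I_d$ is positive definite.

Here we let $H$ select the last $k$ coordinates. Then $B_0=\sigma^{-1}I_k$. The matrix $B_1$ is diagonal, with $\min(r,k)$ entries $\{\sigma(1-\varrho^2)\}^{-1}$ and any remaining entry $\sigma^{-1}$.

\smallskip\noindent{\bf (A)} If $k\le r$, all the $\omega_i$ equal $1-\varrho^2$, and Lemma \ref{exponent} gives $\beta=(k-1)(1-\varrho^2)-1$. A non-uniform universal prior therefore exists if and only if
\[
\varrho^2<\frac{k-2}{k-1}.
\]
For $d=6$ and $r=3$ the condition is $\varrho^2<1/2$.

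\smallskip\noindent{\bf (B)} If $k=r+1$, rescaling the coordinates turns $\K$ into
\[
\{{\rm diag}(B',1):\lambda I_r\preceq B'\preceq\lambda^{-1}I_r\},\qquad\lambda=(1-\varrho^2)^{1/2}.
\]
Write $z=(x,t)\in\R^r\times\R$ and $s=|x|$, and take $\ell=\frac14\log(s^4+3s^2t^2+t^4)\in\mathcal G$. Then
\[
\partial_s^2\ell=\frac{6t^6-6s^2t^4-6s^4t^2-4s^6}{4(s^4+3s^2t^2+t^4)^2},
\]
which is negative for $s\ge|t|$. By symmetry, $\partial_t^2\ell<0$ for $|t|\ge s$. Consider the two corresponding compact parts of the unit sphere. Where $|t|\ge s$, the choice $B'=\lambda I$ gives $\tr(B\nabla^2\ell)=\partial_t^2\ell+O(\lambda)$. Where $s\ge|t|$, the choice $B'=\lambda I+(\lambda^{-1}-\lambda)xx^\top/s^2$ gives $\tr(B\nabla^2\ell)=\lambda^{-1}\partial_s^2\ell+O(1)$. For $|\varrho|$ close to $1$ both are negative, and so $\beta\le\max\kappa_\ell<0$.
\end{example}

\section*{Concluding remarks}

The existence of one prior that improves on the MRE density for all mixing distributions is decided by the sign of $\beta$. This removes the proportionality and single-direction assumptions from the theorem of \cite{bm}, and shows that its bound $d\ge4$ is the best possible for a result valid for all mixing distributions.

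The converse concerns a single prior serving all these models. It does not assert that the MRE density is admissible in any one of them. The constant in Theorem \ref{suff}(b) is conservative, so the improvement it guarantees is numerically small. We have not determined in general whether the critical decay rate $2\beta$ is itself attained. Other losses and unknown covariance matrices are not treated here.

\section*{Appendix}

\begin{lemma}\label{liouville}
Let $F$ be continuous on $\R^k$ with $|F(z)|\le C_0\log(2+|z|)$. Suppose that (\ref{bellF}) holds for all $B\in\K$, and put $\beta_+=\max(\beta,0)$. Then
\[
F(z)\ge-2\beta_+\log(1+|z|)-C .
\]
If $\beta\le0$, then $F$ is constant.
\end{lemma}

\pf Choose $\ell\in C^{2,\delta}_{\rm loc}(\R^k)$ with $\ell\ge1$ and $\ell-\ell_*$ constant on $|z|\ge1$. Then $\ell(z)-\log(1+|z|)$ is bounded. For $|z|\ge2$, let $B_z\in\K$ attain the minimum in $\kappa_{\ell_*}(z)$, and put $Q_z=\nabla\ell(z)^\top B_z\nabla\ell(z)$. Then
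\[
\tr\{B_z\nabla^2\ell(z)\}=\beta Q_z,\qquad Q_z\ge c|z|^{-2}.
\]

\emph{An expansion.} Let $\varphi=\chi\circ\ell$, where the first three derivatives of $\chi$ are bounded on $[1,\infty)$. In this paragraph, constants depend on $\chi$ only through these bounds. By homogeneity, $|\nabla^j\varphi(z)|\le C(1+|z|)^{-j}$ for $j=1,2$. For $|z|\ge2$, the $\delta$-H\"older seminorm of $\nabla^2\varphi$ on the ball with centre $z$ and radius $|z|/2$ is at most $C|z|^{-2-\delta}$.

The remainder in the second-order expansion of $\varphi(z+h)$ is thus at most $C(|h|/|z|)^{2+\delta}$ for $|h|\le|z|/2$, and at most $C|h|^2$ otherwise. In both cases it is at most $C(1+|h|)^5|z|^{-2-\delta}$. Take $h=B_zw+\xi$ with $\xi\sim N(0,2B_z)$, where either $w=0$ or $w=-\nabla\varphi(z)$. We obtain
\begin{equation}\label{taylor}
P_{2B_z}\varphi(z+B_zw)-\varphi(z)=\nabla\varphi(z)^\top B_zw+Q_z(\beta\chi'+\chi'')+O(|z|^{-2-\delta}),
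\end{equation}
with $\chi'$ and $\chi''$ evaluated at $\ell(z)$.

\emph{Minimum points.} Suppose that $F+\varphi$ has a global minimum at $z$. Inserting $F\ge F(z)+\varphi(z)-\varphi$ in the right side of (\ref{bellF}) gives
\begin{equation}\label{touch}
P_{2B}\varphi(z+Bw)-\varphi(z)+\tfrac12w^\top Bw\ge0\qquad\text{for all }B\in\K,\ w\in\R^k .
\end{equation}

\emph{The lower bound.} Fix $K>C_0$, and let $\gamma$ solve $\gamma'=\frac12\gamma^2(1-\gamma/K)$ with $\gamma(0)=K/2$. This function increases on $\R$ from $0$ to $K$, and $\gamma'$ and $\gamma''$ are bounded. For $T>0$, define
\[
\chi_T(t)=2\beta_+t+\int_0^t\gamma(t'-T)\,dt'-e^{-\delta t/2},\qquad\varphi_T=\chi_T\circ\ell .
\]
The first three derivatives of $\chi_T$ are bounded on $[1,\infty)$, uniformly in $T$. Since $\chi_T'(t)\ge2\beta_++\gamma(t-T)$, we have
\[
\tfrac12\chi_T'(\chi_T'-2\beta)\ \ge\ \tfrac12\gamma(t-T)^2\ \ge\ \gamma'(t-T).
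\]
Hence
\[
\beta\chi_T'+\chi_T''-\tfrac12(\chi_T')^2\le-\tfrac14\delta^2e^{-\delta t/2}.
\]
By (\ref{taylor}), the left side of (\ref{touch}) with $\varphi=\varphi_T$, $B=B_z$ and $w=-\nabla\varphi_T(z)$ is at most
\[
-c|z|^{-2-\delta/2}+C|z|^{-2-\delta}.
\]
This is negative for $|z|>\rho_1$, where $\rho_1\ge2$ does not depend on $T$.

Since $K>C_0$, the function $F+\varphi_T$ tends to infinity with $|z|$. It therefore has a global minimum, which must lie in $|z|\le\rho_1$. As $\varphi_T\ge-1$, it follows that
\[
F(z)+\varphi_T(z)\ge\min_{|y|\le\rho_1}F(y)-1\qquad\text{for all }z .
\]
For fixed $z$, the integral in $\chi_T(\ell(z))$ tends to $0$ as $T\to\infty$. Thus $F+2\beta_+\ell$ is bounded below, which is the first assertion.

\emph{The case $\beta\le0$.} Now $F$ is bounded below. Let $\varphi=\log\ell\ge0$. By (\ref{taylor}) with $w=0$,
\[
P_{2B_z}\varphi(z)-\varphi(z)\le-Q_z/\ell(z)^2+C|z|^{-2-\delta},
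\]
which is negative for $|z|>\rho_2$, for some $\rho_2\ge2$. For each $\epsilon>0$, the function $F+\epsilon\varphi$ has a global minimum. By (\ref{touch}) applied to $\epsilon\varphi$ with $w=0$, this minimum lies in $|z|\le\rho_2$. Hence $F+\epsilon\varphi\ge\min_{|y|\le\rho_2}F(y)$ everywhere. Letting $\epsilon\to0$ shows that $F$ attains its infimum at some point $z_0$. Finally, $F(z_0)\ge P_{2B_0}F(z_0)$ and continuity force $F$ to be constant. \qed

\end{document}
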